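# Contractions on Bounded Sets as Products of Two S-Mappings of Metric Projections in Infinite-Dimensional Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ be an infinite-dimensional real Hilbert space. We prove that every contraction from a bounded subset of $H$ into $H$ is the restriction of a product of two S-mappings, each generated by finitely many metric projections of $H$ itself. This fails for a single S-mapping, for arbitrary finite products of W- and K-mappings, and in every nonzero finite dimension. We also determine how many occurrences of projections are needed, in the worst case, to express such a contraction with constant $1-\varepsilon$. As $\varepsilon\to0$, the order is $\varepsilon^{-2}$ for nested S-mappings and $\varepsilon^{-1}\log(1/\varepsilon)$ for arbitrary compositions and convex combinations. For nonexpansive self-mappings of the unit ball, the optimal uniform errors with $N$ occurrences are therefore of order $N^{-1/2}$ and $N^{-1}\log N$.

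**Keywords:** S-mapping; Metric projection; Nonexpansive mapping; Firmly nonexpansive mapping; Viscosity approximation.

**2020 Mathematics Subject Classification:** 47H09; 46C05; 41A25; 47A68.

## 1 Introduction

Throughout, $H$ is a nonzero real Hilbert space and $B$ is its closed unit ball. A mapping $f:C\to H$, where $C\subset H$, is a *$k$-contraction* if $\|f(x)-f(y)\|\le k\|x-y\|$ with $0\le k<1$. It is *nonexpansive* if the inequality holds with $k=1$. By a *projection* we mean the metric projection onto a nonempty closed convex subset of $H$. Every projection $T$ is *firmly nonexpansive*, that is,
$$\|Tx-Ty\|^2+\|(x-Tx)-(y-Ty)\|^2\le\|x-y\|^2,\qquad x,y\in H.$$

Equilibrium problems give further examples. Let $C$ be nonempty, closed and convex. Suppose that $F:C\times C\to\mathbb R$ vanishes on the diagonal, is monotone, is upper hemicontinuous in its first variable, and is convex and lower semicontinuous in its second. For $r>0$ and $x\in H$ there is a unique $z=T_rx\in C$ with
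$$F(z,y)+\tfrac1r\langle y-z,z-x\rangle\ge0\quad\text{for all }y\in C,$$
and the resolvent $T_r$ is firmly nonexpansive [6].

Given mappings $T_1,\dots,T_N$ and nonnegative weights with $\alpha_1^j+\alpha_2^j+\alpha_3^j=1$, put
$$U_0=I,\qquad U_j=\alpha_1^jT_jU_{j-1}+\alpha_2^jU_{j-1}+\alpha_3^jI\quad(1\le j\le N).\tag{1.1}$$
Then $U_N$ is the *S-mapping* generated by $T_1,\dots,T_N$. In 1999, Atsushiba and Takahashi [2] studied the case $\alpha_2^j\equiv0$, the *W-mapping*. In 2009, Kangtunyakarn and Suantai introduced the case $\alpha_3^j\equiv0$, the *K-mapping* [11], and the general construction [12].

In 2010, Inprasit [9] used S-mappings $S_n$ in the viscosity scheme
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+(1-\alpha_n-\beta_n)S_nT_{\lambda_n}(x_n-\lambda_nAx_n),\tag{1.2}$$
where $A$ is inverse strongly monotone. Its purpose is to approximate a common solution of a generalized equilibrium problem and finitely many fixed point problems.

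In such convergence theorems the three constructions play the same role. This leaves two questions. Can S-mappings do anything that W- and K-mappings together cannot? And how far do the abstract mappings in (1.2) go beyond the projections of convex feasibility? Both ask which mappings can be built from projections.

The closest earlier results are linear, or use additional dimensions. In 1966, Russo and Dye [16] showed that the unit ball of a unital C\*-algebra is the closed convex hull of its unitaries; see [10] for the number of terms. In 1985, Alexander [1] joined a finite configuration in $\mathbb R^d$ to any nonexpansive image of it by a contracting motion in $\mathbb R^{2d}$. This doubling cannot be avoided; see [5]. In 1999, Oikhberg [15] described the linear contractions that are products of orthogonal projections. In 2021, Azagra, Le Gruyer and Mudarra [3] represented Lipschitz mappings as partial gradients on a product space. In 2026, Goujon [8] and Murari, Furuya and Schönlieb [14] proved that networks with nonexpansive layers approximate all nonexpansive mappings between Euclidean spaces. That approximation is on compact sets, with unrestricted intermediate dimensions.

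In this paper the space is never enlarged, and the domain may be the whole unit ball. We prove the following.

1. If $\dim H=\infty$, every contraction on a bounded set is exactly a product of two S-mappings generated by projections (Theorem 3.1).
2. In the same setting, the worst-case number of occurrences of projections for a $(1-\varepsilon)$-contraction has order $\varepsilon^{-2}$ for nested S-mappings. It has order $\varepsilon^{-1}\log(1/\varepsilon)$ when all convex combinations are allowed (Theorems 3.1 and 3.2).
3. One S-mapping does not suffice, even approximately. Neither does any product of W- and K-mappings. In finite dimensions, even arbitrary compositions and convex combinations fail (Theorem 3.3).

The convex sets in Theorem 3.1 depend on the given mapping and need not intersect. Theorem 3.4 is an approximate version in which they contain prescribed fixed points, under a condition on the codimension. These are representation theorems, and we make no claim about the cost of evaluating the projections.

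## 2 Preliminaries

Recall that $z'=P_Kz$ if and only if $z'\in K$ and $\langle z-z',y-z'\rangle\le0$ for all $y\in K$. It suffices to check the inequality on a set whose closed convex hull is $K$.

A *relaxation* of $T$ is a mapping $\lambda T+(1-\lambda)I$ with $0\le\lambda\le1$. A closed subspace is *large* if it has the same Hilbert dimension as $H$. If $\dim H=\infty$, then $H$ is an orthogonal sum of any finite or countable number of large subspaces. When points $x,y$ are fixed, we write $\Delta Z=Zx-Zy$.

**Definition 2.1.** A *combination* of given self-mappings of $H$, called generators, is an expression formed from them and from $I$ by finitely many operations
$$G_2G_1,\qquad \lambda G_1+(1-\lambda)G_2\quad(0<\lambda<1).$$
Its *length* $\ell(G)$ is the number of occurrences of generators, counted with repetition. It is an *S-combination* if every convex combination in it has $G_2=I$.

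With $c_j=\alpha_3^j$, we may write (1.1) as
$$U_j=(1-c_j)T_j'U_{j-1}+c_jI,\tag{2.1}$$
where $T_j'$ is a relaxation of $T_j$. For a W-mapping we take $T_j'=T_j$. Thus $U_N$ is an S-combination of length at most $N$. Conversely, products and relaxations are S-mappings. Hence S-combinations are exactly what one obtains by nesting S-mappings.

The next lemma is the known calculus of averaged mappings; see [7].

**Lemma 2.2.** *For combinations of firmly nonexpansive mappings, put $Q(I)=1$, put $Q(T)=2$ for a generator $T$, and put*
$$Q(G_2G_1)=Q(G_1)+Q(G_2)-1,\qquad \frac1{Q(\lambda G_1+(1-\lambda)G_2)}=\frac{\lambda}{Q(G_1)}+\frac{1-\lambda}{Q(G_2)}.$$
*Then $1\le Q(G)\le1+\ell(G)$ and*
$$\|\Delta G-\Delta I\|^2\le(Q(G)-1)\big(\|\Delta I\|^2-\|\Delta G\|^2\big).\tag{2.2}$$

*Proof.* We use induction on the expression. The bounds on $Q$ are immediate. Inequality (2.2) passes to products by the Cauchy–Schwarz inequality. It is equivalent to $\|\Delta G-Q^{-1}\Delta I\|\le(1-Q^{-1})\|\Delta I\|$, which passes to convex combinations. $\square$

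Put $\kappa_m=\cos^m(\pi/2m)$, so that $\kappa_m\ge1-\pi^2/(8m)$. The following lemma combines Alexander's motion [1] with the classical way of turning a vector by projecting it onto successive lines.

**Lemma 2.3.** *Let $E,E'$ be orthogonal closed subspaces and $\emptyset\ne C\subset E$. Let $U:C\to E'$ be nonexpansive, with $\|Ux\|^2-\|x\|^2$ constant on $C$. For each $m\ge1$, some product of $m$ projections equals $\kappa_mU$ on $C$. If $C=E$ and $U$ is linear, the sets can be taken to be subspaces of $E\oplus E'$.*

*Proof.* Put $\theta=\pi/2m$ and
$$(a_j,b_j)=\cos^j\theta\,(\cos j\theta,\sin j\theta),\qquad z_j(x)=a_jx+b_jUx.$$
The vector $(a_j,b_j)$ is orthogonal to $(a_{j-1}-a_j,b_{j-1}-b_j)$. Hence, for $1\le j\le m$,
$$h_j:=a_j(a_{j-1}-a_j)=b_j(b_j-b_{j-1})\ge0.$$
For $x,y\in C$,
$$\begin{aligned}\langle z_{j-1}(x)-z_j(x),z_j(y)-z_j(x)\rangle&=h_j\big(\langle x,y-x\rangle-\langle Ux,Uy-Ux\rangle\big)\\&=\tfrac12h_j\big(\|Ux-Uy\|^2-\|x-y\|^2\big)\le0.\end{aligned}$$
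So the projection onto $\overline{\operatorname{conv}}\,z_j(C)$ sends $z_{j-1}(x)$ to $z_j(x)$. Finally, $z_0(x)=x$ and $z_m(x)=\kappa_mUx$. $\square$

Lemma 2.3 needs unused directions, and a ball has none. The next lemma reduces our problem to creating such directions and removing them afterwards.

**Lemma 2.4.** *Let $C$ be nonempty and bounded, and let $f:C\to H$ be a $(1-\varepsilon)$-contraction. Let $V:H\to H$ be a linear isometry with $(VH)^\perp$ large. Suppose that bounded linear operators $L,L'$ satisfy*
$$\|V^*L-I\|\le\varepsilon/4,\qquad\|L'V-I\|\le\varepsilon/4.$$
*Then $f=L'\Pi L$ on $C$, where $\Pi$ is a product of at most $14/\varepsilon$ projections.*

*Proof.* Put $A_1=V^*L$, $A_2=L'V$ and $m=\lceil5/\varepsilon\rceil$. Since $\kappa_m^2(1-\varepsilon/4)^2>1-\varepsilon$, the mapping
$$g=\kappa_m^{-2}A_2^{-1}fA_1^{-1}$$
is a contraction on the bounded set $A_1C$. The function $q(y)=\|y\|^2-\|g(y)\|^2$ is bounded and Lipschitz there. Hence the Lipschitz constant of $\sqrt{\beta+q}$ tends to zero as $\beta\to\infty$.

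Choose a unit vector $e\perp VH$ and a linear isometry $V'$ whose range is orthogonal to $VH$ and to $e$. For large $\beta$, the mapping
$$U(Vy)=V'g(y)+\sqrt{\beta+q(y)}\,e,\qquad y\in A_1C,$$
is nonexpansive, and $\|U(Vy)\|^2-\|Vy\|^2=\beta$.

Let $x\in C$ and $y=A_1x$. We proceed in four steps.

1. Project $Lx$ onto $VH$, obtaining $Vy$.
2. Apply Lemma 2.3 to $U$.
3. Project onto $V'H$, obtaining $\kappa_mV'g(y)$.
4. Apply Lemma 2.3 to $V'z\mapsto Vz$, obtaining $\kappa_m^2Vg(y)$.

The operator $L'$ sends the last point to $f(x)$. We have used $2m+2\le14/\varepsilon$ projections. $\square$

Next we show that relaxed projections can perform a rotation while shrinking no vector appreciably. The proof uses the Gauss–Seidel form of such a product and the classical unboundedness of triangular truncation [13].

**Lemma 2.5.** *For every $\gamma>0$ there are $n\ge3$ and a product of relaxed linear projections of $\mathbb R^n$ that is within $\gamma$ of $\operatorname{diag}(-1,-1,1,\dots,1)$ in operator norm.*

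*Proof.* Fix $0<t\le1/72$. Let $M$ be the $p\times p$ matrix with entries $1/(i-j)$ for $i>j$ and zero otherwise. Hilbert's inequality gives $\|M-M^*\|\le\pi$. Testing on a constant vector shows that $\|M+M^*\|\to\infty$ as $p\to\infty$.

Hence, for large $p$, a multiple $X$ of $M\otimes\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ has symmetric part of norm at most $t$ and skew part $Y$ of norm exactly $\pi$. The matrix $X$ is strictly lower triangular. Put
$$\Theta=e^{X-2tI},\qquad D=I-\Theta\Theta^*,\qquad R=(I+\Theta)^{-1}.$$
Differentiating $s\mapsto\|e^{s(X^*-2tI)}u\|^2$ gives $e^{-3t}\|u\|\le\|\Theta^*u\|\le e^{-t}\|u\|$. Thus $R$ exists and $tI\le D\le6tI$. Duhamel's formula gives $\|\Theta-e^Y\|\le3t$. As $-1$ is an eigenvalue of $e^Y$, we get $\|R\|\ge1/(3t)$.

The matrix $\Lambda=2R-I$ is lower triangular with diagonal entries $\tanh t$, and
$$\Lambda+\Lambda^*=2RDR^*=\Phi^*\Phi,\qquad\text{where }\Phi=\sqrt2\,D^{1/2}R^*.$$
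Let $\phi_j$ be the columns of $\Phi$. Given $x$, put $u=D^{1/2}x/\sqrt2$ and $x_j=x-\sum_{i\le j}u_i\phi_i$. Then $(I+\Lambda)u=\Phi^*x$, and row $j$ of this equation reads
$$(1+\tanh t)u_j=\langle\phi_j,x_{j-1}\rangle.$$
Since $\|\phi_j\|^2=2\tanh t<1+\tanh t$, the step $x_{j-1}\mapsto x_j$ is a relaxation of the projection onto $\phi_j^\perp$.

The product $T$ of these relaxations satisfies $Tx=x-\Phi u$. Therefore
$$\|I-T\|=\|D^{1/2}R^*D^{1/2}\|\ge t\|R\|\ge\tfrac13$$
and
$$\|Tx\|^2=\|x\|^2-2\langle(I+\Lambda)u,u\rangle+2\langle\Lambda u,u\rangle=\|x\|^2-\langle Dx,x\rangle.$$
The orthogonal polar factor $O$ of $T$ thus satisfies $\|T-O\|\le6t$ and $\|I-O\|\ge1/4$.

Add one coordinate on which all these operators act as the identity. The angle between a unit vector $v$ and $Ov$ now takes every value in $[0,1/4]$. Choose $v$ for which it is $\pi/16$, and let $\sigma$ be the reflection in $v^\perp$. Then $O\sigma O^*\sigma$ rotates a plane through $\pi/8$ and fixes its orthogonal complement.

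The operator $T(\sigma T^*\sigma)$ is a product of relaxed linear projections and is within $12t$ of this rotation. Its eighth power is within $96t$ of the required matrix, in a suitable orthonormal basis. $\square$

The averaging in the next proof is an argument of Russo–Dye type [10, 16].

**Lemma 2.6.** *If $\dim H=\infty$, there is a linear isometry $V$, with $(VH)^\perp$ large, such that $V$ and $V^*$ are norm limits of S-mappings generated by linear projections.*

*Proof.* Let $\mathcal G$ be the norm closure of the products of relaxed linear projections. It is a semigroup and is invariant under orthogonal conjugation. Tensoring Lemma 2.5 with the identity of $H$ shows that $\mathcal G$ contains every orthogonal involution whose two eigenspaces are large. An orthogonal involution whose $(-1)$-eigenspace is large is a product of two of these, so it too lies in $\mathcal G$.

Identify $H$ with $\ell_2(\mathbb N;H)$. Every permutation of $\mathbb N$ is a product of two involutions. Hence all operators that permute the coordinates belong to $\mathcal G$.

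Let $\mathcal S$ be the norm closure of the S-mappings generated by linear projections. Appending layers to (1.1) shows that $\mathcal G\mathcal S\subset\mathcal S$ and that $\mathcal S$ is closed under relaxation. So, for $L\in\mathcal S$, $c\in[0,1]$ and a permutation operator $O$,
$$(1-c)L+cO=O\big((1-c)O^{-1}L+cI\big)\in\mathcal S.$$
Thus $\mathcal S$ contains all convex combinations of permutation operators.

Let $V$ move coordinate $i$ to coordinate $2i$. Partition $\mathbb N$ into infinite sets $J_1,\dots,J_n$. For each $j$, the restriction of $i\mapsto2i$ to $\mathbb N\setminus J_j$ extends to a permutation of $\mathbb N$. Its operator $O_j$ satisfies $\|(O_j-V)x\|\le2\|x|_{J_j}\|$. Hence
$$\Big\|\frac1n\sum_{j=1}^nO_j-V\Big\|\le\frac2{\sqrt n}.$$
The same estimate holds for the adjoints, so $V,V^*\in\mathcal S$. $\square$

The negative results rest on a nonlinear substitute for the distinction between surjective and nonsurjective isometries.

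**Definition 2.7.** For nonexpansive $Z:B\to H$, put $\bar Z=Z-Z0$ and
$$d_Z(x,y)=\|x-y\|^2-\|Zx-Zy\|^2,\qquad d(Z)=\sup_{x,y\in B}d_Z(x,y),$$
$$\rho(Z)=\inf_{\|w\|=1}\sup_{x\in B}\langle\bar Zx,w\rangle,\qquad\operatorname{dist}(Z,Z')=\sup_{x\in B}\|\bar Zx-\bar Z'x\|.$$

We call $d(Z)$ the *defect* of $Z$. We have $0\le\rho\le1$ and $|\rho(Z)-\rho(Z')|\le\operatorname{dist}(Z,Z')$. By separation, $\overline{\operatorname{conv}}\,\bar Z(B)$ contains $\rho(Z)B$.

Suppose that $d_Z\le\delta$ on a subset containing $0$. For points of that subset, polarization gives
$$|\langle\bar Zx,\bar Zy\rangle-\langle x,y\rangle|\le\delta,\qquad\Big\|\sum t_i\bar Zx_i\Big\|\le\sqrt\delta\sum|t_i|\ \text{ if }\sum t_ix_i=0.\tag{2.3}$$
For firmly nonexpansive $T$,
$$d_{TZ}\ge d_Z+\|\Delta(TZ)-\Delta Z\|^2.\tag{2.4}$$
For a convex combination $Z=\lambda_1Z_1+\lambda_2Z_2$,
$$d_Z=\sum_i\lambda_i\big(d_{Z_i}+\|\Delta Z_i-\Delta Z\|^2\big).\tag{2.5}$$

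**Lemma 2.8.** *If $d(Z)\le1/100$, then $\rho(Z)<1/4$ or $\rho(Z)>3/4$.*

*Proof.* Write $d=d(Z)$ and $\rho=\rho(Z)$. Consider convex combinations $z=\sum t_i\bar Zx_i$ and $x=\sum t_ix_i$. By (2.3),
$$\|z\|^2\le\|x\|^2+d,\qquad\|x\|\le\sup_{y\in B}\langle z,\bar Zy\rangle+d.$$
Hence
$$\|z\|^2\le\Big(\sup_{y\in B}\langle z,\bar Zy\rangle+d\Big)^2+d$$
on $\overline{\operatorname{conv}}\,\bar Z(B)$. Take $z=\rho w$ and pass to the infimum over unit vectors $w$. This gives $\rho^2\le(\rho^2+d)^2+d$, so $\rho^2(1-\rho^2)\le4d\le1/25$. That excludes $\rho\in[1/4,3/4]$. $\square$

In these two cases we say that the *type* of $Z$ is *thin* or *thick*, respectively. Mappings of different types are at distance greater than $1/2$.

**Lemma 2.9.** *Let the generators in (2.1) be firmly nonexpansive, and let $Z:B\to H$ be nonexpansive. Put*
$$Z_j=U_jZ,\qquad Y_j=T_j'Z_{j-1},\qquad w_j=\prod_{i>j}(1-c_i),\qquad w_{-1}=0.$$
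*Suppose that $d_{Z_N}(x,y)\le\delta$. Then, at this pair, each of the following numbers is at most $\delta$:*
$$w_jd_{Z_j},\qquad w_{j-1}d_{Y_j},\qquad w_{j-1}\|\Delta Y_j-\Delta Z_{j-1}\|^2,\qquad w_{j-1}\|\Delta Z_j-\Delta Y_j\|^2,$$
$$\sum_{j=0}^N(w_j-w_{j-1})\|\Delta Z_j-\Delta Z\|^2.$$

*Proof.* By (2.5), for $j\ge1$,
$$w_jd_{Z_j}=w_{j-1}\big(d_{Y_j}+\|\Delta Y_j-\Delta Z_j\|^2\big)+(w_j-w_{j-1})\big(d_Z+\|\Delta Z-\Delta Z_j\|^2\big).$$
Relaxations of firmly nonexpansive mappings are firmly nonexpansive, so (2.4) applies to $Y_j$. All terms are nonnegative, and summation over $j$ gives the assertions. $\square$

## 3 Main Results

**Theorem 3.1.** *Let $H$ be infinite-dimensional, let $C\subset H$ be nonempty and bounded, and let $f:C\to H$ be a $(1-\varepsilon)$-contraction, $0<\varepsilon\le1$. Then $f$ is the restriction to $C$ of a mapping of each of the following kinds:*

(i) *a product of two S-mappings generated by projections of $H$;*

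(ii) *an S-combination of projections of length at most $c\,\varepsilon^{-2}$;*

(iii) *a combination of projections of length at most $c\,\varepsilon^{-1}\log(2/\varepsilon)$.*

*Here $c$ is an absolute constant.*

*Proof.* (i) By Lemma 2.6, choose linear S-mappings $L,L'$ within $\varepsilon/4$ of $V,V^*$. Lemma 2.4 gives $f=L'(\Pi L)$ on $C$. The mapping $\Pi L$ is an S-mapping, obtained from $L$ by appending layers with $\alpha_1^j=1$.

For (ii) and (iii), let $n$ be the least power of $2$ with $n\ge48/\varepsilon$. It suffices to construct an expression $L$ in linear projections, of the required kind and order of length, such that
$$L=VD,\qquad\|I-D\|\le12/n,\tag{3.1}$$
where $V$ is a linear isometry with $(VH)^\perp$ large. Indeed, reversing all products gives an expression for $L^*$ of the same kind and length. Lemma 2.4 then applies with $L'=L^*$.

We first show how to move unused directions from one part of $H$ to another. Let $H=\bigoplus_uH_u$ be a finite orthogonal sum of large subspaces. For each $u$ choose a linear isometry $V_u$ that fixes $H_u^\perp$ pointwise, maps $H_u$ into itself, and has $M_u=(V_uH)^\perp$ large.

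Let $u\ne v$ and $X=H_u\oplus H_v$. Consecutive members of the list
$$V_uX,\quad M_u,\quad M_v,\quad V_vX$$
are orthogonal large subspaces of $X$. Choose surjective linear isometries between them whose composition is $V_ux\mapsto V_vx$. Apply Lemma 2.3 to each of these, and add $X^\perp$ to all the resulting subspaces. For every $m\ge1$, this gives a product $\tau_{uv}$ of $3m$ linear projections such that
$$\tau_{uv}V_u=V_v\Gamma_{uv},\qquad m\|I-\Gamma_{uv}\|\le4,\tag{3.2}$$
where $\Gamma_{uv}$ equals $\kappa_m^3I$ on $X$ and $I$ on $X^\perp$.

(ii) Use blocks $H_1,\dots,H_n$, and take $m=j$ in $\tau_{j,j+1}$. Let $L_1=D_1$ be the projection onto $H_1^\perp$, and put
$$L_{j+1}=V_{j+1}V_{j+1}^*\Big(\frac j{j+1}\tau_{j,j+1}L_j+\frac1{j+1}I\Big).$$
Then $L_n$ is an S-combination of length at most $2n^2$. By (3.2), $L_j=V_jD_j$, where $D_j$ is block diagonal and
$$(j+1)(I-D_{j+1})=\Gamma_{j,j+1}\,j(I-D_j)+j(I-\Gamma_{j,j+1})+(I-V_{j+1}^*).$$
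Fix a block. The middle term is nonzero on it for at most two values of $j$, and has norm at most $4$. The last terms and the initial term $I-D_1$ together contribute at most $2$. Hence $n\|I-D_n\|\le10$, which gives (3.1).

(iii) Index the blocks by all vertices of a complete binary tree with $n$ leaves. Let $m_u$ be the number of leaves of the subtree rooted at $u$. For a leaf $u$, let $L_u=D_u$ be the projection onto $H_u^\perp$. For any other vertex $v$, put
$$L_v=\frac12\sum_{u\text{ child of }v}\tau_{uv}L_u,$$
taking $m=m_u$ in $\tau_{uv}$. Again $L_v=V_vD_v$ with $D_v$ block diagonal, and
$$m_v(I-D_v)=\sum_{u\text{ child of }v}\big[\Gamma_{uv}\,m_u(I-D_u)+m_u(I-\Gamma_{uv})\big].$$
Each block receives at most $4$ from each edge at its vertex, and $1$ more if that vertex is a leaf. So (3.1) holds at the root. The numbers $m_u$ sum to $n$ on each level, so the length is $n+3n\log_2n$. $\square$

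No bound on the length is asserted in (i). Applied to $f=(1-\varepsilon)V$ on $B$, the next theorem shows that the orders in (ii) and (iii) are optimal. They remain optimal if resolvents of equilibrium problems are admitted as generators.

**Theorem 3.2.** *Let $V:H\to H$ be a nonsurjective linear isometry. Let $0<\varepsilon\le1/800$ and $b=1/(800\varepsilon)$. If a combination $G$ of firmly nonexpansive mappings satisfies $\|Gx-Vx\|\le\varepsilon$ on $B$, then*
$$\ell(G)\ge b\log b.$$
*If $G$ is an S-combination, then also $\ell(G)\ge(b-1)^2/2$.*

*Proof.* Consider pairs $(G,a)$ consisting of an arbitrary combination and a number $a>0$. Call such a pair *admissible* in either of two cases:

- $a<1$;
- $a\ge1$, and there is a nonexpansive $Z:B\to H$ such that $d(GZ)\le1/(100a)$ and $Z,GZ$ have different types.

In the second case both types are defined, since $d(Z)\le d(GZ)$. Moreover, (2.2) gives
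$$\tfrac14<\operatorname{dist}(Z,GZ)^2\le\frac{Q(G)-1}{100a},\qquad\text{so}\qquad Q(G)>1+25a.\tag{3.3}$$

We claim that every admissible pair satisfies
$$\ell(G)\ge a\log Q(G),\tag{3.4}$$
and, if $G$ is an S-combination,
$$2\ell(G)\ge a^2\big(1-1/Q(G)\big)^2.\tag{3.5}$$
For $a<1$, both right-hand sides are at most $Q(G)-1\le\ell(G)$. For $a\ge1$ we use induction on the expression. By (3.3), $G$ is neither $I$ nor a generator. Write $Q=Q(G)$, $Q_i=Q(G_i)$ and $\ell_i=\ell(G_i)$.

*Case 1: $G=G_2G_1$.* The mappings $Z,G_1Z,GZ$ have defect at most $1/(100a)$, and one of the two factors changes the type. Call it $G_i$, and call the other $G_j$. Then $(G_i,a)$ is admissible, and
$$a\le Q_i\le Q\le Q_i+\ell_j.$$
Consequently,
$$a\log Q-a\log Q_i\le a\ell_j/Q_i\le\ell_j$$
and
$$a^2(1-1/Q)^2-a^2(1-1/Q_i)^2\le2a^2\,\frac{Q-Q_i}{QQ_i}\le2\ell_j.$$
Adding the induction hypotheses for $(G_i,a)$ proves both claims.

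*Case 2: $G=\lambda_1G_1+\lambda_2G_2$.* Both pairs $(G_i,\lambda_ia)$ are admissible. Indeed, if $\lambda_ia\ge1$, then (2.5) gives
$$d(G_iZ)\le\frac1{100\lambda_ia},\qquad\operatorname{dist}(G_iZ,GZ)\le\frac1{10},$$
so $G_iZ$ has the type of $GZ$. The geometric mean dominates the harmonic mean, and therefore
$$\ell(G)\ge a\sum_i\lambda_i\log Q_i\ge a\log Q.$$
If $G_2=I$, then $a(1-1/Q)=\lambda_1a(1-1/Q_1)$, so (3.5) follows as well. This proves the claim.

Now let $G$ be as in the statement. On $B$ we have $\|\Delta G\|\ge\|\Delta I\|-2\varepsilon$, so $d(G|_B)\le8\varepsilon=1/(100b)$. Testing with a unit vector orthogonal to $VH$ gives $\rho(G|_B)\le2\varepsilon$. Thus $G|_B$ is thin, while $I|_B$ is thick, and $(G,b)$ is admissible. Since $Q(G)\ge b$ by (3.3), the theorem follows from (3.4) and (3.5). $\square$

**Theorem 3.3.** *There is an absolute constant $\varepsilon_0>0$ for which the following hold.*

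(i) *Let $e$ be a unit vector and $Tx=x-2\min\{\langle x,e\rangle,0\}e$. No S-mapping generated by firmly nonexpansive mappings is within $\varepsilon_0$ of $T$ uniformly on $B$.*

(ii) *Let $V$ be a nonsurjective linear isometry. No finite product of W- and K-mappings generated by projections is within $\varepsilon_0$ of $V^*$ uniformly on $B$.*

(iii) *If $\dim H<\infty$, the reflection in a hyperplane through $0$ is not a pointwise limit on $B$ of combinations of firmly nonexpansive mappings.*

*Proof.* In (i) and (ii), suppose that the uniform error is at most a sufficiently small $\varepsilon$, and put $\delta=8\varepsilon$. All implied constants are absolute.

(i) The mapping $T$ is nonexpansive, and it is isometric on each half-ball $B_\pm=\{x\in B:\pm\langle x,e\rangle\ge0\}$. So Lemma 2.9, with $Z=I$, applies to every pair in one half-ball.

The indices with $w_j\ge1/2$ carry more than half of the total weight $\sum(w_j-w_{j-1})=1$. Add the last estimates of that lemma for the pairs $(e,0)$ and $(-e,0)$. We obtain such an index $j$ with
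$$\|\bar Z_je-e\|^2+\|\bar Z_j(-e)+e\|^2\le4\delta.$$
For $i\ge j$ and pairs in one half-ball, $d_{Z_i}\le2\delta$, and successive values of $\Delta Z_i$ differ by $O(\sqrt\varepsilon)$.

Define nonexpansive mappings on $B$ by $\hat Z_i(x)=2Z_i((e+x)/2)$. For $i\ge j$, they have defect $O(\varepsilon)$ and successive distances $O(\sqrt\varepsilon)$. The last one is within $2\varepsilon$ of a translation, so it is thick. Hence all of them are thick.

The numbers $\langle\bar Z_ie,\bar Z_i(-e)\rangle$ pass from $-1+O(\sqrt\varepsilon)$ at $i=j$ to $1+O(\varepsilon)$ at $i=N$, in steps of size $O(\sqrt\varepsilon)$. Choose $i\ge j$ for which this number is $O(\sqrt\varepsilon)$. Put $v=\bar Z_i(-e)$, so that $\|v\|=1+O(\varepsilon)$.

Write $x\in B_+$ as $te+y$ with $y\perp e$. Applying (2.3) on $B_+$ and on $B_-$ gives
$$\bar Z_ix=t\bar Z_ie+\bar Z_iy+O(\sqrt\varepsilon),\qquad\langle v,\bar Z_iy\rangle=O(\varepsilon).$$
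Thus $\langle v,\bar Z_ix\rangle=O(\sqrt\varepsilon)$ throughout $B_+$. This makes $\hat Z_i$ thin, a contradiction.

(ii) A K-mapping is a product of W-mappings with one layer each. So we may assume that the approximating mapping $G$ is a product of W-mappings. On $B$, the mapping $V$ is thin, whereas $GV$ is thick and has defect at most $\delta$. Hence some factor $W$ carries a thin mapping $Z$ to a thick mapping $WZ$ with $d(WZ)\le\delta$.

Apply Lemma 2.9 to $W$ and $Z$, and let $j$ be the least index with $w_j\ge1/10$. For $i>j$, the mappings $Z_{i-1},Y_i,Z_i$ have defect $O(\varepsilon)$ and mutual distances $O(\sqrt\varepsilon)$. Working backwards from $Z_N=WZ$, we see that they are all thick.

Here $Y_i=P_{K_i}Z_{i-1}$ for a closed convex set $K_i$. By thickness, $K_i$ contains $Y_i0+\frac34B$. For $\|x\|\le1/2$, the point $Y_ix$ is therefore interior to $K_i$, and so $Y_ix=Z_{i-1}x$. By (2.1),
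$$Z_N-Z=w_j(Z_j-Z)\quad\text{on }\tfrac12B.$$
The right-hand side is zero if $j=0$, and equals $w_{j-1}(Y_j-Z)$ otherwise. Thus $\|\bar Z_Nx-\bar Zx\|\le1/10$ on $\frac12B$. Applying (2.3) to the relation $x-2(x/2)=0$ yields
$$\operatorname{dist}(Z_N,Z)\le\tfrac15+6\sqrt\delta<\tfrac12.$$
This contradicts the difference of types.

(iii) Let $e_1,\dots,e_p$ be an orthonormal basis and $e_0=0$. Put $s(Z)=\sum_{i<j}d_Z(e_i,e_j)$, and let $M_Z$ be the matrix with columns $\bar Ze_1,\dots,\bar Ze_p$. We use the Frobenius norm for matrices. By (2.3), there is $\gamma>0$ such that $s(Z)\le\gamma$ makes every matrix within $\sqrt\gamma$ of $M_Z$ invertible.

We claim that $s(GZ)\le\gamma$ implies that $\det M_Z$ and $\det M_{GZ}$ have the same sign. For a generator this follows from (2.4). It passes to products because $s(G_1Z)\le s(G_2G_1Z)$. For a convex combination, summing (2.5) over the pairs gives an index $i$ with
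$$s(G_iZ)+\|M_{G_iZ}-M_{GZ}\|^2\le\gamma.$$
The claim for $G_i$ then gives the claim for $G$.

If combinations $G_n$ converged pointwise to a reflection, we would have $s(G_n)\to0$ and $\det M_{G_n}\to-1$. This contradicts the claim for $Z=I$. $\square$

Convergence theorems such as that of [9] assume that the generators have a common fixed point. If approximation is allowed, the convex sets can be made to intersect.

**Theorem 3.4.** *Let $H$ be infinite-dimensional, let $C\subset H$ be bounded, and let $T:C\to H$ be nonexpansive. Let $\Omega$ be a nonempty set of fixed points of $T$ such that $(\Omega-\Omega)^\perp$ is large, for example a single fixed point. Then $T$ is a uniform limit on $C$ of products of two S-mappings generated by projections onto sets containing $\Omega$.*

*Proof.* After a translation, $0\in\Omega$. Apply Lemma 2.6 in $\Omega^\perp$, and extend all operators by the identity on $\overline{\operatorname{span}}\,\Omega$. We obtain an isometry $V$ that fixes $\Omega$ and has $(VH)^\perp$ large. Both $V$ and $V^*$ are norm limits of S-mappings generated by projections onto subspaces containing $\Omega$. It therefore suffices to approximate $Vx\mapsto VTx$, uniformly for $x\in C$, by products of projections onto sets containing $\Omega$.

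Regard complexifications as real Hilbert spaces. Identify $H$ with $H_{\mathbb C}\oplus(H\oplus\mathbb R)_{\mathbb C}$ so that $Vx=(x,0)$. Put
$$a_x=\tfrac12(x+Tx),\qquad b_x=\tfrac12(x-Tx),\qquad\varphi(x,y)=\langle b_x,a_y-a_x\rangle,$$
$$\psi_x=(a_x,1)+i\,(b_x,-\langle b_x,a_x\rangle).$$
Nonexpansiveness gives $\varphi(x,y)+\varphi(y,x)\le0$. Also,
$$\langle i\psi_x,\psi_y\rangle=\varphi(y,x)-\varphi(x,y).$$

For $m\ge3$ and $0\le j\le m$, put
$$\theta=\pi/m,\qquad\zeta_j=(e^{i\theta}\cos\theta)^j,\qquad h_j=\tan\theta\operatorname{Im}\zeta_j\in[0,\tan\theta].$$
Define
$$\sigma_m=m^{-1/4},\qquad\sigma_{j-1}=\sigma_j\Big(1+\frac{ih_j}{2|\sigma_j|^2}\Big),\qquad z_j(x)=(a_x+\zeta_jb_x,\ \sigma_j\psi_x).$$
Let $g=z_{j-1}(x)-z_j(x)$. Since $\zeta_{j-1}-\zeta_j=-i\zeta_j\tan\theta$, for $y\in C$ we have
$$\langle g,z_j(y)-z_j(x)\rangle=h_j\varphi(x,y)+\tfrac12h_j\big(\varphi(y,x)-\varphi(x,y)\big)\le0.$$
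For $p\in\Omega$ we have $\varphi(p,x)=0$, and hence
$$\langle g,(p,0)-z_j(x)\rangle=h_j\varphi(x,p)\le0.$$
So the product $\Pi_m$ of the projections onto $\overline{\operatorname{conv}}(z_j(C)\cup\Omega)$, $j=1,\dots,m$, sends $z_0(x)$ to $z_m(x)$.

As $m\to\infty$, we have $\zeta_m\to-1$ and
$$|\sigma_m|^2\le|\sigma_0|^2\le m^{-1/2}+\tfrac14m^{3/2}\tan^2\theta\to0.$$
Thus $z_0(x)\to Vx$ and $z_m(x)\to VTx$ uniformly on $C$. Since $\Pi_m$ is nonexpansive, $\Pi_mVx\to VTx$ uniformly on $C$. $\square$

We finish with three consequences.

**Corollary 3.5.** *For a nonzero real Hilbert space $H$, the following are equivalent:*

(a) *$H$ is infinite-dimensional;*

(b) *every contraction $B\to H$ is the restriction of a product of two S-mappings generated by projections;*

(c) *every nonexpansive mapping $B\to B$ is a pointwise limit of combinations of firmly nonexpansive mappings.*

*Proof.* Theorem 3.1 gives (a)$\Rightarrow$(b). Applying (b) to $(1-\varepsilon)T$ gives (c). Theorem 3.3(iii) gives (c)$\Rightarrow$(a). $\square$

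**Corollary 3.6.** *Let $\dim H=\infty$ and $N\ge2$. Put*
$$e_N=\sup_T\ \inf_G\ \sup_{x\in B}\|Gx-Tx\|,$$
*where $T:B\to B$ is nonexpansive and $G$ is a combination of projections of length at most $N$. Define $e_N^S$ in the same way with S-combinations. Then, up to absolute constants,*
$$e_N\asymp\frac{\log N}{N},\qquad e_N^S\asymp\frac1{\sqrt N}.$$

*Proof.* The projection onto $\{0\}$ has error at most $1$, and $(1-\varepsilon)T$ is within $\varepsilon$ of $T$. The upper bounds therefore follow from Theorem 3.1. The conclusions of Theorem 3.2 imply $b\le2N/\log N$ and $b\le1+\sqrt{2N}$, respectively. These give the lower bounds. $\square$

**Corollary 3.7.** *Let $C$ be a nonempty bounded closed convex subset of an infinite-dimensional real Hilbert space, and let $F$ be as in Section 1. In (1.2), assume the following:*

- *$f:C\to C$ is a $k$-contraction, and $S_n$ is generated by nonexpansive self-mappings of $C$;*
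- *$A:C\to H$ satisfies $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$, and $0<\lambda_n\le2\alpha$;*
- *$\alpha_n>0$, $\beta_n\ge0$ and $\alpha_n+\beta_n\le1$.*

*Put $\varepsilon_n=(1-k)\alpha_n$. Then the mapping $x_n\mapsto x_{n+1}$ agrees on all of $C$ with a product of two S-mappings generated by projections. It also agrees on $C$ with a combination of projections of length at most $c\,\varepsilon_n^{-1}\log(2/\varepsilon_n)$.*

*Proof.* Expanding the square shows that $I-\lambda_nA$ is nonexpansive. So are $T_{\lambda_n}$ and $S_n$. The mapping in question is therefore a $(1-\varepsilon_n)$-contraction, and Theorem 3.1 applies. $\square$

## References

[1] R. Alexander, Lipschitzian mappings and total mean curvature of polyhedral surfaces. I, *Trans. Amer. Math. Soc.* 288 (1985), 661–678.

[2] S. Atsushiba and W. Takahashi, Strong convergence theorems for a finite family of nonexpansive mappings and applications, *Indian J. Math.* 41 (1999), 435–453.

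[3] D. Azagra, E. Le Gruyer and C. Mudarra, Kirszbraun's theorem via an explicit formula, *Canad. Math. Bull.* 64 (2021), 142–153.

[4] A. Belovs, S. Jeffery and D. Yolcu, Taming quantum time complexity, *Quantum* 8 (2024), 1444. (The last step of the proof of Theorem 3.4, which drops a small auxiliary component at the input, is analogous to the use of catalysts there.)

[5] H. Cheng, S. P. Tan and Y. Zheng, On continuous expansions of configurations of points in Euclidean space, arXiv:1107.0140.

[6] P. L. Combettes and S. A. Hirstoaga, Equilibrium programming in Hilbert spaces, *J. Nonlinear Convex Anal.* 6 (2005), 117–136.

[7] P. L. Combettes and I. Yamada, Compositions and convex combinations of averaged nonexpansive operators, *J. Math. Anal. Appl.* 425 (2015), 55–70.

[8] A. Goujon, Universality of certifiably 1-Lipschitz ReLU networks, arXiv:2611.37762.

[9] U. Inprasit, Viscosity approximation methods for generalized equilibrium problems and fixed point problems of finite family of nonexpansive mappings in Hilbert spaces, *Thai J. Math.* 8 (2010), no. 3.

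[10] R. V. Kadison and G. K. Pedersen, Means and convex combinations of unitary operators, *Math. Scand.* 57 (1985), 249–266.

[11] A. Kangtunyakarn and S. Suantai, A new mapping for finding common solutions of equilibrium problems and fixed point problems of finite family of nonexpansive mappings, *Nonlinear Anal.* 71 (2009), 4448–4460.

[12] A. Kangtunyakarn and S. Suantai, Hybrid iterative scheme for generalized equilibrium problems and fixed point problems of finite family of nonexpansive mappings, *Nonlinear Anal. Hybrid Syst.* 3 (2009), 296–309.

[13] S. Kwapień and A. Pełczyński, The main triangle projection in matrix spaces and its applications, *Studia Math.* 34 (1970), 43–68.

[14] D. Murari, T. Furuya and C.-B. Schönlieb, Universal approximation by 1-Lipschitz networks: the vector-valued case, arXiv:2612.03560.

[15] T. Oikhberg, Products of orthogonal projections, *Proc. Amer. Math. Soc.* 127 (1999), 3659–3669.

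[16] B. Russo and H. A. Dye, A note on unitary operators in C\*-algebras, *Duke Math. J.* 33 (1966), 413–416.
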